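# Regression adjustment given the observed imbalance: A sharp conditional version of Lin's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin [*Ann. Appl. Stat.* **7** (2013) 295–318] proved that in a completely randomized experiment, the OLS estimator with all treatment–covariate interactions is asymptotically normal under Neyman's model. His theorem averages over every possible assignment. This paper determines when the same limit holds conditionally on the covariate imbalance that was observed. Under Lin's own assumptions, one may condition on covariate totals rounded to any unit that tends to infinity, but not to a fixed unit. Much more is true for generic continuous, discrete or mixed covariates, numbering $o(\sqrt n)$. Suppose there are $N$ assignments and the reported imbalance has $J$ possible values. Then the conditional limit holds if and only if $J/N\to0$, and a sandwich interval with asymptotic coverage $\pi$ has mean squared conditional coverage error $\pi(1-\pi)J/N+o(1)$. The results are uniform over potential outcomes with bounded fourth moments and nondegenerate variance, and they assume no regression model.

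## 1. Introduction

Reports of randomized experiments usually start with a table of baseline means. By the time readers reach the estimated effect, they know how far the covariates were out of balance. Randomization inference ignores this knowledge. It averages over all assignments, nearly all of which would have produced a different table. Senn (1989) and Cox and Reid (2000) have urged that the observed imbalance be conditioned on.

Answering Freedman (2008), Lin (2013, Theorem 1) showed that the fully interacted OLS estimator is asymptotically normal, with variance no larger than that of the difference in means. He discusses conditional bias informally, but his limit theorem is unconditional.

A conditional version faces an obstacle. In the Neyman model the covariates are fixed numbers and there are finitely many assignments. The exact imbalance of one continuous covariate identifies the assignment and leaves nothing random. So the question is how much of the imbalance can be conditioned on. This paper gives three answers.

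(i) Under Lin's assumptions, his limit holds conditionally on the treatment group's covariate totals, rounded to any unit that tends to infinity. This cannot be improved to a fixed unit (Theorem 1 and Section 4.3).

(ii) For generic covariates, the limit holds conditionally if and only if the number of assignments consistent with the report tends to infinity in probability, however slowly. With a fixed number of covariates, the report may use up all but a slowly growing number of the order-$n$ bits in the assignment. The number of covariates may also grow at any rate $o(\sqrt n)$ (Corollary 2.1).

(iii) One formula gives the leading term of the conditional error below, at and above this threshold (Theorem 2 and Corollary 2.2).

### 1.1. Precedents

Much of the later work on Lin's theorem concerns the number of covariates $K$. Lei and Ding (2021) prove asymptotic normality when $K$ times the maximum leverage vanishes, which requires $K=o(\sqrt n)$. They, Lu, Yang and Wang (2023) and Song (2025) reach larger $K$ by modifying the estimator. These results are unconditional.

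The joint central limit theorem of Li and Ding (2017) permits conditioning on balance events whose probability stays away from zero. Li and Ding (2020) apply it to regression adjustment, and a recent study of conditional tests (arXiv:2612.34077) applies it to imbalance strata of positive probability. Wang and Li (2022) let the probability of the balance event vanish, provided it dominates a Berry–Esseen error. Their bounds on that error are of order $n^{-1/2}$ at best, so the events they cover carry $O(\log n)$ bits. They treat one prespecified event, whereas I treat the report that happens to occur.

Johansson and Nordin (2022) study and recommend inference conditional on the observed imbalance. Miratrix, Sekhon and Yu (2013) analyze poststratification given the stratum counts. For a fixed number of covariates on a fixed lattice, conditional normality is a result of the classical kind found in Steck (1957) and Holst (1981), and I do not regard that special case as new. I know of no earlier version of the threshold in (ii) or the formula in (iii). Sources for the proof techniques are given in Section 3 and the Appendix.

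## 2. Basic framework

### 2.1. The Neyman model and the estimator

Subject $i=1,\dots,n$ has fixed potential outcomes $a_i,b_i$ and a row vector $\mathbf z_i$ of $K\ge 1$ covariates. The assignment $T$ is uniform over the $N=\binom n{n_A}$ vectors in $\{0,1\}^n$ with $n_A$ ones. Subjects with $T_i=1$ form group $A$ and reveal $a_i$. The others form group $B$ and reveal $b_i$. Bars denote means, and the target is $\mathrm{ATE}=\bar a-\bar b$. Put
$$p=n_A/n,\qquad s^2=p(1-p),\qquad \mathbf S=\frac1n\sum_i(\mathbf z_i-\bar{\mathbf z})'(\mathbf z_i-\bar{\mathbf z}).$$

Let $\widehat{\mathbf Q}_a,\widehat{\mathbf Q}_b$ be the slopes from separate OLS regressions, with intercepts, in the two groups. Lin's estimator is
$$\widehat{\mathrm{ATE}}_{\rm interact}=\{\bar a_A+(\bar{\mathbf z}-\bar{\mathbf z}_A)\widehat{\mathbf Q}_a\}-\{\bar b_B+(\bar{\mathbf z}-\bar{\mathbf z}_B)\widehat{\mathbf Q}_b\}.$$
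It may be defined arbitrarily when a regression is singular.

Let $\mathbf Q_a,\mathbf Q_b$ be the slopes, and $a_i^*,b_i^*$ the residuals, when $a_i$ and $b_i$ are regressed on $\mathbf z_i$ over all $n$ subjects. Define
$$e_i=\sqrt{\tfrac{1-p}{p}}\,a_i^*+\sqrt{\tfrac{p}{1-p}}\,b_i^*,\qquad V=\frac1n\sum_ie_i^2,\qquad Z_n=\frac{\sqrt n(\widehat{\mathrm{ATE}}_{\rm interact}-\mathrm{ATE})}{\sqrt V}.$$
Under Lin's conditions, $V$ converges to the variance in his Theorem 1. When that limit is positive, his theorem says that $Z_n$ converges in distribution to a standard normal variable $Z$.

### 2.2. Reports of imbalance

Since $\bar{\mathbf z}$ is known, the imbalance $\bar{\mathbf z}_A-\bar{\mathbf z}_B$ is equivalent to the vector of totals $\mathbf U=\sum_iT_i\mathbf z_i$. Choose units $\delta_1,\dots,\delta_K>0$, which may depend on $n$. The *report* is
$$\mathbf R=(\lfloor U_1/\delta_1\rfloor,\dots,\lfloor U_K/\delta_K\rfloor).$$
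If covariate $k$ takes values in $\delta_k\mathbb Z$, the report gives its imbalance exactly.

The *reference set* consists of the assignments that would have produced the same report as $T$. Let $m$ be its size, and let $J$ be the number of distinct values of $\mathbf R$. Then
$$E(1/m)=J/N. \tag{2.1}$$

A *test function* is a Lipschitz function $F:\mathbb R\to\mathbb R$ with compact support. The conditional error is
$$\mathcal E_n(F)=E\Big[\big\{E[F(Z_n)\mid\mathbf R]-EF(Z)\big\}^2\Big].$$
Call $Z_n$ *conditionally normal* if $\mathcal E_n(F)\to0$ for every test function. Equivalently, $\sup_y|P(Z_n\le y\mid\mathbf R)-\Phi(y)|\to0$ in probability. Averaging over $\mathbf R$ then gives back Lin's conclusion.

## 3. Connections with number partitioning

This section is informal, and the proofs do not depend on it.

The number partitioning problem asks for a split of $n$ numbers into two sets with nearly equal sums. For random numbers, the partitions whose sums fall in a very narrow window behave like a Poisson sample of unrelated partitions. This was conjectured by Bauke, Franz and Mertens (2004) and proved by Borgs, Chayes, Mertens and Nair (2009). See also Borgs, Chayes and Pittel (2001) and Bovier and Kurkova (2006). Impagliazzo and Naor (1996) use the related fact that random subset sums make good hash functions.

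Suppose the reference set were a random sample from the assignments with roughly the observed imbalance. Because $e_i$ is uncorrelated with the covariates, the $m$ values of $Z_n$ would resemble independent standard normal draws. The average of $F$ over them would have variance $\operatorname{var}F(Z)/m$. By (2.1), we would get
$$\mathcal E_n(F)\approx\frac JN\operatorname{var}F(Z).$$

The same picture predicts $J/N$. Let $\varphi$ be the standard normal density on $\mathbb R^K$. At standardized imbalance $\mathbf w$, the normal approximation to $\mathbf U$ allots
$$M(\mathbf w)=\frac{N\,\delta_1\cdots\delta_K}{\sqrt{\det(ns^2\mathbf S)}}\,\varphi(\mathbf w)$$
assignments to each value of the report. If the counts are Poisson, $J/N$ should be near
$$\gamma_n=\int\frac{1-e^{-M(\mathbf w)}}{M(\mathbf w)}\,\varphi(\mathbf w)\,d\mathbf w. \tag{3.1}$$

The partitioning theorems do not establish these approximations. In an agnostic analysis the outcomes may depend on the whole covariate matrix in any way, so they could be tailored to the reference sets. We need one event, determined by the covariates, on which the approximations hold for all outcomes at once. We also need to let $K$ grow.

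## 4. Conditional asymptotic normality

### 4.1. Assumptions for asymptotics

Fix a constant $L\ge2$. All other quantities may vary with $n$, and inequalities are required only for large $n$.

**Condition 1.** $K=o(\sqrt n)$ and $1/L\le p\le1-1/L$.

**Condition 2.** Each covariate has mean at most $L$ in absolute value, the eigenvalues of $\mathbf S$ are at least $1/L$, and $n^{-1}\sum_i\{(\mathbf z_i-\bar{\mathbf z})\cdot\mathbf v\}^4\le L$ for every unit vector $\mathbf v$.

Let $\mathcal Y_n$ be the set of all potential outcomes with
$$\frac1n\sum_ia_i^4\le L,\qquad\frac1n\sum_ib_i^4\le L,\qquad V\ge1/L.$$
Any sequence of populations that meets Lin's conditions and has positive limiting variance meets these requirements for some $L$. If the limiting variance is zero, his theorem asserts convergence in probability, which automatically holds conditionally.

The next condition defines "generic." Declare each covariate either continuous, with range $\mathbb R$, or discrete, with range $\delta_k\mathbb Z$. Let $\mathbb G$ be the product of the ranges. Give it Lebesgue measure in continuous coordinates and $\delta_k$ times counting measure in discrete ones. Its frequency domain $\widehat{\mathbb G}$ has factor $\mathbb R$ for a continuous covariate and $[-\pi/\delta_k,\pi/\delta_k]$ for a discrete one.

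**Condition 3.** The numbers $K$, $n_A$ and $\delta_k\le1$ are nonrandom. For each $n$, the rows $\mathbf z_1,\dots,\mathbf z_n$ are drawn independently from distributions on $\mathbb G$ with densities at most $L^K$. Their characteristic functions $\phi_i$ satisfy, for every $c>0$,
$$\limsup_{n\to\infty}\ \max_i\ \sup_{\xi\in\widehat{\mathbb G},\,|\xi|\ge c}|\phi_i(\xi)|<1.$$

This distribution serves only to identify an exceptional set of covariate matrices. Once drawn, the covariates are held fixed, and all inference rests on the random assignment.

For fixed $K$, Condition 3 holds for independent draws from one bounded density, provided the discrete coordinates lie on a fixed lattice and not on a coset of a proper sublattice. This follows from continuity and the Riemann–Lebesgue lemma. With finite fourth moments and large enough $L$, Condition 2 then holds almost surely.

For growing $K$, an example is a matrix of independent entries in which each column consists of standard normal variables or of fair coin flips. Condition 2 then follows from concentration and a net of the unit sphere, as in Vershynin (2018, Chapters 4 and 5).

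### 4.2. Asymptotic results

All proofs are in the Appendix. The first theorem makes no assumption about where the covariates came from.

**Theorem 1.** *Assume Conditions 1 and 2, with $K$ fixed. If $\min_k\delta_k\to\infty$, then $\sup_{\mathcal Y_n}\mathcal E_n(F)\to0$ for every test function $F$.*

Group means fluctuate on the scale $n^{-1/2}$. Theorem 1 lets us condition on them at any resolution of larger order than $1/n$.

The main result covers all finer resolutions. Write
$$\varepsilon_n=(K+\log n)/\sqrt n.$$

**Theorem 2.** *Assume Conditions 1 and 3. Almost every realization of the covariates that satisfies Condition 2 has the following property. For each test function $F$ and each $\omega>0$, there is a constant $C$ such that, for all large $n$,*
$$\sup_{\mathcal Y_n}\big|\mathcal E_n(F)-\gamma_n\operatorname{var}F(Z)\big|+\Big|\frac JN-\gamma_n\Big|\le\omega\gamma_n+C\varepsilon_n^2.$$

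To locate the threshold, define
$$H_n=\log N+\sum_k\log\delta_k-\tfrac12\log\det(2\pi e\,ns^2\mathbf S).$$
This is the entropy of the assignment minus the normal approximation to the entropy of the report.

**Corollary 2.1.** *For covariates as in Theorem 2 and any sequence of outcomes in $\mathcal Y_n$, the following are equivalent:*

*(a) $Z_n$ is conditionally normal;*

*(b) $J/N\to0$;*

*(c) $m\to\infty$ in probability;*

*(d) $H_n/\sqrt K\to+\infty$.*

*If $K\to\infty$ and $H_n/\sqrt{K/2}\to y\in\mathbb R$, then $J/N\to1-\Phi(y)$.*

**Remarks.** (i) Statement (c) is plainly necessary, since a distribution with boundedly many atoms cannot approach the normal. The corollary says that nothing else can go wrong.

(ii) The threshold does not involve the outcomes. Conditional normality holds for all sequences in $\mathcal Y_n$ or for none.

(iii) Suppose all covariates are discrete and $\sum_k\log(1/\delta_k)=o(n)$. Then $J=e^{o(n)}$ and $\mathcal E_n(F)=O(\varepsilon_n^2)$. For example, one may condition on the exact imbalances of $o(\sqrt n)$ generic binary covariates.

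(iv) By Jensen's inequality, upper bounds on $\mathcal E_n(F)$ remain valid when we condition on any function of $\mathbf R$.

### 4.3. Examples

Take $n=1000$, equal groups, ten continuous covariates and $\mathbf S=\mathbf I$. If the totals are reported to $d$ decimal places, then $H_n/\log10\approx281-10d$. The formula places the transition near 28 decimal places for each of the ten totals.

Specially constructed covariates can behave very differently. Let $n$ be a multiple of four and $p=1/2$. Let $(g_i,v_i)$ take each value in $\{0,1\}\times\{-1,1\}$ equally often, and set
$$z_i=2g_i+v_i/n,\qquad a_i=b_i=v_i,\qquad\delta_1=1.$$
Lin's conditions hold, and Lemma 1 in the Appendix gives $Z_n=2n^{-1/2}\sum_{i\in A}v_i+o_P(1)$. But $\lfloor U\rfloor$ is odd exactly when $\sum_{i\in A}v_i<0$. The report therefore reveals the sign of the estimation error with probability tending to one, although $J=O(n)$.

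Rescaling $z_i$ gives the same failure for any fixed unit. So the units in Theorem 1 must diverge, and Theorem 2 needs some assumption beyond Conditions 1 and 2.

## 5. Variance estimation

Let $\widehat v$ be the Huber–White sandwich variance estimator for $\widehat{\mathrm{ATE}}_{\rm interact}$. As in Lin's Theorem 2, $n\widehat v$ estimates
$$V^+=\frac1{np}\sum_ia_i^{*2}+\frac1{n(1-p)}\sum_ib_i^{*2}=V+\frac1n\sum_i(a_i^*-b_i^*)^2.$$
Put $c_\alpha=\Phi^{-1}(1-\alpha/2)$, and let $\mathrm{CI}$ be the interval $\widehat{\mathrm{ATE}}_{\rm interact}\pm c_\alpha\sqrt{\widehat v}$. Its asymptotic unconditional coverage is
$$\pi_n=P\big(|Z|\le c_\alpha\sqrt{V^+/V}\big)\ge1-\alpha.$$

**Corollary 2.2.** *For covariates as in Theorem 2, uniformly over $\mathcal Y_n$,*
$$E\Big[\big\{P(\mathrm{ATE}\in\mathrm{CI}\mid\mathbf R)-\pi_n\big\}^2\Big]=\pi_n(1-\pi_n)\frac JN+o(1).$$
*Under the assumptions of Theorem 1, the left side tends to zero uniformly over $\mathcal Y_n$.*

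Thus, whenever $J=o(N)$ and the covariates are generic, the usual interval is already asymptotically valid in the conditional sense. There is no need to enumerate the reference set or to sample from it.

## 6. Conditional bias

Assume Lin's conditions and $\max_k\delta_k=o(\sqrt n)$, and suppose $Z_n$ is conditionally normal. The report then determines $\mathbf d=\sqrt n(\bar{\mathbf z}_A-\bar{\mathbf z}_B)$ up to $o(1)$.

(i) The difference in means satisfies
$$\sqrt n(\widehat{\mathrm{ATE}}_{\rm unadj}-\mathrm{ATE})=\sqrt V Z_n+\mathbf d\{(1-p)\mathbf Q_a+p\mathbf Q_b\}+o_P(1).$$

(ii) In the regression without interactions, the slope is $p\mathbf Q_a+(1-p)\mathbf Q_b+o_P(1)$ (Lin 2013, Section 5). Hence
$$\sqrt n(\widehat{\mathrm{ATE}}_{\rm adj}-\mathrm{ATE})=\sqrt VZ_n+(1-2p)\,\mathbf d(\mathbf Q_a-\mathbf Q_b)+o_P(1).$$

(iii) Given the report, all three estimators are therefore asymptotically normal with the same variance. They differ only in their centers. The excess variances in Lin's Corollaries 1.1 and 1.2 are the mean squares of these conditional biases.

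## 7. Further remarks

The interacted estimator is usually recommended for its precision. The results here add a second reason. Its usual normal approximation remains appropriate for a reader who has studied the balance table, as long as the table leaves many assignments possible and the covariates are generic.

The results have limits. They describe reports of total probability tending to one, and a particular rare report may be exceptional. The report must concern covariates that are in the regression. The covariates must number $o(\sqrt n)$, and the proofs do not give numerically useful constants for small experiments.

## Appendix: Proofs

Throughout, $n$ is large and $\varepsilon=\varepsilon_n$. The positive constants $c,C$ may change from line to line. They do not depend on $n$, $K$, the units or the outcomes in $\mathcal Y_n$. The imaginary unit is $\mathrm i$, and dot products of complex vectors are bilinear.

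### A.1. Linearization

For an assignment $t$, put $x_i(t)=(t_i-p)/s$. Define
$$\tilde{\mathbf z}_i=(\mathbf z_i-\bar{\mathbf z})\mathbf S^{-1/2},\qquad u_i=\frac{e_i}{\sqrt{nV}},$$
$$\mathbf W=n^{-1/2}\sum_ix_i\tilde{\mathbf z}_i=(\mathbf U-n_A\bar{\mathbf z})(ns^2\mathbf S)^{-1/2}.$$
Condition 2 bounds the eigenvalues of $\mathbf S$ on both sides. It also bounds the fourth moments of the population fitted values, and hence of the residuals. So $u$ is a unit vector, orthogonal to the constant and to every covariate, with $\sum_iu_i^4\le C/n$.

A binomial$(n,p)$ variable equals its mode $n_A$ with probability at least $1/(n+1)$. Therefore:

**(B)** An event concerning $r$ independent uniform assignments has probability at most $(n+1)^r$ times its probability when all coordinates are independent Bernoulli$(p)$.

Apply (B) and Hoeffding's inequality on a $1/2$-net of the unit sphere with at most $5^K$ points. This gives a constant $C_0$ such that
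$$P(|\mathbf W|>\rho-2)\le1/n,\qquad\text{where }\rho=C_0\sqrt{K+\log n}. \tag{A.1}$$
Take $C_0$ large enough that the same bound holds for a standard normal vector.

**Lemma 1.** *Under Conditions 1 and 2, $E\min\{1,(Z_n-u\cdot x)^2\}\le C\varepsilon^2$. Along any sequence of outcomes in $\mathcal Y_n$, $Z_n$ converges in distribution to $Z$, and $n\widehat v-V^+\to0$ in probability.*

*Proof.* The estimator and $\widehat v$ are unchanged if $\mathbf z_i$ is replaced by $\tilde{\mathbf z}_i$, so make that replacement. Let $\mathbf S_A$ be the covariate covariance matrix in group $A$, with divisor $n_A$. The adjusted mean of group $A$ has error
$$\overline{a^*}_A-\bar{\mathbf z}_A(\widehat{\mathbf Q}_a-\mathbf Q_a),\qquad\text{where}\quad\widehat{\mathbf Q}_a-\mathbf Q_a=\mathbf S_A^{-1}\big(\overline{\mathbf z'a^*}_A-\bar{\mathbf z}_A'\overline{a^*}_A\big).$$
The variance formula for a sample mean, applied coordinatewise, gives
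$$E\|\overline{\mathbf z'\mathbf z}_A-\mathbf I\|_F^2\le CK^2/n,\qquad E|\overline{\mathbf z'a^*}_A|^2\le CK/n,\qquad E(\overline{a^*}_A)^2\le C/n.$$
By these bounds and (A.1), outside an event of probability $C\varepsilon^2$ we have $\sqrt n|\bar{\mathbf z}_A|\le C\rho$ and $\|\mathbf S_A^{-1}\|\le2$. Restricted to this good event, $\sqrt n\,\bar{\mathbf z}_A(\widehat{\mathbf Q}_a-\mathbf Q_a)$ has second moment at most $C\rho^2K/n\le C\varepsilon^2$. Group $B$ is treated in the same way. Since $\sqrt n(\overline{a^*}_A-\overline{b^*}_B)=\sqrt V\,u\cdot x$, the first claim follows.

By Hájek's (1960) theorem, $u\cdot x$ is asymptotically standard normal for centered unit vectors with $\max_i|u_i|\to0$, when $p$ is bounded away from 0 and 1. This gives the second claim.

Group $A$ contributes $n_A^{-2}\sum_{i\in A}k_i^2\hat e_i^2$ to $\widehat v$, where $\hat e_i$ is the OLS residual and $k_i=1-\bar{\mathbf z}_A\mathbf S_A^{-1}(\mathbf z_i-\bar{\mathbf z}_A)'$. Both $k_i-1$ and $\hat e_i-a_i^*$ are affine functions of $\mathbf z_i$ whose coefficient vectors have norm $o_P(1)$. By Condition 2, their mean fourth powers are $o_P(1)$. Hölder's and Chebyshev's inequalities give
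$$\frac1{n_A}\sum_{i\in A}k_i^2\hat e_i^2=\frac1n\sum_ia_i^{*2}+o_P(1).$$
The same holds in group $B$, which proves the last claim. ∎

### A.2. A local approximation at low frequencies

For a small constant $c_0\in(0,1]$ depending only on $L$, let
$$\Xi=\{\xi(ns^2\mathbf S)^{1/2}:|\xi|\le c_0\},\qquad q_\lambda(\mathbf w)=(2\pi)^{-K}\int_\Xi E\,e^{\mathrm i\lambda u\cdot x+\mathrm i\xi\cdot(\mathbf W-\mathbf w)}\,d\xi.$$

**Lemma 2.** *Under Conditions 1 and 2, there is a function $\eta\ge\varepsilon$ on $\mathbb R^K$, not depending on the outcomes, such that whenever $\lambda^2\le n/\log n$:*

*(a) $|q_\lambda(\mathbf w)-e^{-\lambda^2/2}\varphi(\mathbf w)|\le C\eta(\mathbf w)\varphi(\mathbf w)$ for $|\mathbf w|\le\rho$;*

*(b) $\int\eta^2\varphi\le C\varepsilon^2$, and $\eta(\mathbf w_1)\le C\eta(\mathbf w_2)$ when $|\mathbf w_1-\mathbf w_2|\le1$;*

*(c) $|q_\lambda|\le C^K$ everywhere.*

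The proof uses the sampling formula of Erdős and Rényi (1959) and a contour shift as in Daniels (1954). Using Gaussian concentration to reach dimension $o(\sqrt n)$ is an idea from the theory of Laplace approximation (Anya Katsevich 2023). Alexander Katsevich (2025) treats saddlepoint approximations to densities in the same range.

*Proof. Step 1: an integral formula.* Let $\mathbf y_i=(n^{-1/2},n^{-1/2}\tilde{\mathbf z}_i,u_i)$. For $\zeta\in\mathbb C^{K+2}$,
$$\sum_i(\mathbf y_i\cdot\zeta)^2=\zeta\cdot\zeta,\qquad\sum_i|\mathbf y_i\cdot\zeta|^2=|\zeta|^2,\qquad\sum_i|\mathbf y_i\cdot\zeta|^4\le C|\zeta|^4/n. \tag{A.2}$$
Let $X$ be a standardized Bernoulli$(p)$ variable, and put $\Psi(\zeta)=\prod_iEe^{(\mathbf y_i\cdot\zeta)X}$. Complete randomization is Bernoulli assignment conditioned on the group size. Fourier inversion in the group size and Stirling's formula give
$$q_\lambda(\mathbf w)=\frac{1+O(1/n)}{(2\pi)^{K+1/2}}\int_{|\theta|\le\pi s\sqrt n}\int_\Xi\Psi(\mathrm i\theta,\mathrm i\xi,\mathrm i\lambda)\,e^{-\mathrm i\xi\cdot\mathbf w}\,d\xi\,d\theta. \tag{A.3}$$

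*Step 2: decay.* On this domain, for $|\mathbf w|\le\rho$,
$$|\Psi(\mathrm i\theta,\mathbf w+\mathrm i\xi,\mathrm i\lambda)|\le\exp\{C|\mathbf w|^2-c(\theta^2+|\xi|^2+\lambda^2)\}. \tag{A.4}$$
To prove this, call the argument $\zeta$ and write $\mathbf y_i\cdot\zeta/s=\alpha_i+\mathrm i(\beta+\beta_i)$, where $\beta=\theta/(s\sqrt n)\in[-\pi,\pi]$. By (A.2), $\sum\alpha_i^2=|\mathbf w|^2/s^2$ and $\max|\alpha_i|\le C\rho n^{-1/4}\to0$. Tilting by $\alpha_i$ therefore keeps the Bernoulli probability away from 0 and 1. With Hoeffding's lemma, the $i$th factor of $\Psi$ has modulus at most
$$\exp\{\alpha_i^2/8-c\sin^2((\beta+\beta_i)/2)\}.$$

Put $\tau^2=\sum\beta_i^2=(|\xi|^2+\lambda^2)/s^2$. We have $\sum\beta_i=0$ and $\sum\beta_i^4\le C\tau^4/n$. By the choice of $c_0$, $\tau^2/n$ can be made as small as we wish.

If $|\beta|\le1$, the inequality $\sin^2(y/2)\ge y^2/4-y^4/48$ yields
$$\sum_i\sin^2\frac{\beta+\beta_i}2\ge\frac{n\beta^2+\tau^2}4-\frac{n\beta^4+C\tau^4/n}6\ge\frac{n\beta^2+\tau^2}{12}.$$
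If $1<|\beta|\le\pi$, the sum is at least $\frac n2\sin^2(1/2)-\tau^2/4\ge cn$. This proves (A.4). Part (c) follows from (A.3) and (A.4) at $\mathbf w=0$.

*Step 3: shifting the contour.* Fix $|\mathbf w|\le\rho$, and apply Cauchy's theorem on each chord of $\Xi$ parallel to $\mathbf w$. This replaces $\mathrm i\xi$ by $\mathbf w+\mathrm i\xi$ in both factors of the integrand in (A.3). On the connecting segments $|\xi|^2\ge cn$. By (A.4), their total contribution is at most $n^{CK}e^{C\rho^2-cn}$.

Let $\rho_1=C_1\sqrt{K+\log n}$ with $C_1\ge C_0$. The part of the shifted integral where $\max(|\theta|,|\xi|,|\lambda|)>\rho_1$ is at most $C^Ke^{C\rho^2-c\rho_1^2}$. Since $\varphi(\mathbf w)\ge e^{-C\rho^2}$, both errors are at most $\varphi(\mathbf w)/n$ when $C_1$ is large. This proves (a) for $|\lambda|>\rho_1$.

*Step 4: the remainder.* On the complex ball $|\zeta|\le4\rho_1$ we have $\max_i|\mathbf y_i\cdot\zeta|\to0$. Hence $\kappa(\zeta)=\log\Psi(\zeta)-\zeta\cdot\zeta/2$ is holomorphic there, with $\kappa(0)=0$. By (A.2), its derivative in a unit direction $\zeta_1$ has modulus at most
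$$C\sum_i|\mathbf y_i\cdot\zeta|^2|\mathbf y_i\cdot\zeta_1|\le C|\zeta|^2/\sqrt n\le C\varepsilon.$$

Let $\Pi$ be the radial projection of $\mathbb C^K$ onto the ball of radius $2\rho_1$. Set $\kappa_0(\zeta)=\kappa(0,\Pi\zeta,0)$. This function is $C\varepsilon$-Lipschitz and does not involve $u$. For $|\theta|,|\xi|,|\lambda|\le\rho_1$, the shifted integrand equals
$$\exp\Big\{-\tfrac12(|\mathbf w|^2+|\xi|^2+\theta^2+\lambda^2)+\kappa_0(\mathbf w+\mathrm i\xi)+O\big(\varepsilon(|\theta|+|\lambda|)\big)\Big\}.$$
Integrating over $\theta$ and $\xi$ gives
$$\frac{q_\lambda(\mathbf w)}{\varphi(\mathbf w)}=\int_{|\xi|\le\rho_1}e^{\kappa_0(\mathbf w+\mathrm i\xi)}\{e^{-\lambda^2/2}+O(\varepsilon)\}\varphi(\xi)\,d\xi+O(1/n).$$
So (a) holds with
$$\eta(\mathbf w)=\varepsilon+\int\big(e^{|\kappa_0(\mathbf w+\mathrm i\xi)|}-1\big)\varphi(\xi)\,d\xi.$$

The second half of (b) follows from the Lipschitz property. For the first half, let $\zeta=\mathbf w+\mathrm i\xi$ with $\mathbf w,\xi$ independent standard normal vectors. Multiplication by a complex number of modulus one preserves the law of $\zeta$ and commutes with $\Pi$. The mean value property therefore gives $E\kappa_0(\zeta)=\kappa(0)=0$.

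Gaussian concentration for Lipschitz functions, applied to the real and imaginary parts, gives $P(|\kappa_0(\zeta)|>y)\le4e^{-cy^2/\varepsilon^2}$. Hence $E(e^{|\kappa_0(\zeta)|}-1)^2\le C\varepsilon^2$. Jensen's inequality completes the proof. ∎

### A.3. Proof of Theorem 1

Call a function of the assignment *admissible* if it has the form
$$f(t)=G(u\cdot x(t)),\qquad G(y)=\int e^{\mathrm i\lambda y}\,\nu(d\lambda),$$
where the complex measure $\nu$ has total variation $O(1)$ and is supported on $\lambda^2\le n/\log n$. Write $\langle f\rangle=EG(Z)$ and $q_f=\int q_\lambda\,\nu(d\lambda)$. Lemma 2 gives
$$|q_f-\langle f\rangle\varphi|\le C\eta\varphi\qquad\text{on }|\mathbf w|\le\rho. \tag{A.5}$$

A test function $F$ has an integrable Fourier transform, because $F$ and $F'$ are square integrable. Take a probability density with finite first moment whose characteristic function is supported in $[-1,1]$, and rescale it to width $\log n/\sqrt n$. Convolve $F$ with it, and subtract the expectation of the result at $Z$.

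The function $G$ so obtained is uniformly within $C\varepsilon$ of $F-EF(Z)$, and its frequencies satisfy $|\lambda|\le\sqrt n/\log n$. From now on $f=G(u\cdot x)$ denotes this particular function. It is bounded, $\langle f\rangle=0$, and every fixed power of $f$ is admissible. By Lemma 1 and the $L^2$ contraction property of conditional expectation,
$$\Big|\mathcal E_n(F)^{1/2}-\big\{E(E[f\mid\mathbf R])^2\big\}^{1/2}\Big|\le C\varepsilon. \tag{A.6}$$

Now let $K$ be fixed. We use smoothing as in Stone (1965). Let $\mathbf Y$ be independent of $T$, with a fixed law that has finite first moment and a characteristic function supported in $|\xi|\le c_0$. Put $\mathbf Y_n=\mathbf Y(ns^2\mathbf S)^{-1/2}$, so that $E|\mathbf Y_n|\le C/\sqrt n$.

For $g=f$ or $g=1$, the signed measure $E[g;\mathbf W+\mathbf Y_n\in\cdot\,]$ has density $Eq_g(\mathbf w-\mathbf Y_n)$. By (A.5) and Lemma 2,
$$\int_{|\mathbf w|\le\rho-1}\big|E(q_g-\langle g\rangle\varphi)(\mathbf w-\mathbf Y_n)\big|\,d\mathbf w\le C\varepsilon+C\rho^KP(|\mathbf Y_n|>1)\to0.$$
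The mass outside this ball vanishes by (A.1). Hence the signed measure converges in total variation to $\langle g\rangle$ times the standard normal law.

Take $g=1$. For fixed $b$, the probability that some $U_k+Y_k$ lies within $b$ of $\delta_k\mathbb Z$ is then at most
$$Cb\big(1/\min_k\delta_k+n^{-1/2}\big)+o(1)\to0.$$
Since $\mathbf Y$ has a fixed law, $\mathbf U+\mathbf Y$ and $\mathbf U$ yield the same report with probability tending to one.

Take $g=f$. Then $E[f\psi(\mathbf U+\mathbf Y)]\to0$ uniformly over measurable $|\psi|\le1$. Choose $\psi$ to be the sign of $E[f\mid\mathbf R]$, evaluated at the report of its argument, and zero at unattainable reports. We obtain $E|E[f\mid\mathbf R]|\to0$ uniformly over $\mathcal Y_n$. As $f$ is bounded, (A.6) proves the theorem. ∎

### A.4. High frequencies

Assume Conditions 1 and 3, and put $h=\delta_1\cdots\delta_K$. The values $j\in\mathbb Z^K$ of the report divide $\mathbb G$ into *cells* $\mathcal C_j$ of measure $h$. Let $1_j$ be the indicator of $\mathcal C_j$. Its low-frequency part is
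$$\ell_j(\mathbf y)=(2\pi)^{-K}\int_{|\xi|\le c_0}\int_{\mathcal C_j}e^{\mathrm i\xi\cdot(\mathbf y-\mathbf v)}\,d\mathbf v\,d\xi,\qquad\text{so that }|\ell_j|\le h.$$

Tile $\mathbb R^K$ by *boxes* aligned with the cells, with side lengths $\lceil1/\delta_k\rceil\delta_k\in[1,2]$. Each box contains the same number $n_0$ of cells, and $1/h\le n_0\le2^K/h$. Write $j\in D$ when cell $j$ lies in box $D$.

For functions $f_1,\dots,f_r$ of the assignment, define
$$\Delta_D(f_1,\dots,f_r)=\sum_{t_1,\dots,t_r\ \rm distinct}f_1(t_1)\cdots f_r(t_r)\,g_D(t_1,\dots,t_r),$$
where
$$g_D(t_1,\dots,t_r)=\sum_{j\in D}\Big\{\prod_l1_j(\mathbf U(t_l))-\prod_l\ell_j(\mathbf U(t_l))\Big\}.$$

**Lemma 3.** *For each $r\ge1$ there is $c>0$ such that, for large $n$, the following holds with probability at least $1-e^{-cn}$ over the covariates. For every box $D\subset[-n^2,n^2]^K$ and all functions $f_l(t)=e^{\mathrm iv_l\cdot x(t)}$ with $v_l\in\mathbb R^n$ and $|v_l|^2\le n/\log n$,*
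$$|\Delta_D(f_1,\dots,f_r)|\le e^{-cn}N(1+Nh)^{r-1}.$$

Sorting tuples by rank, in Step 2 below, follows the factorial moment method of the number partitioning literature. Step 3 supplies the uniformity over outcomes.

*Proof.* Write $\mathbb E$ and $\mathbb P$ for expectation and probability over the covariates. We first show that for nonrandom functions with $|f_l|\le1$,
$$\mathbb E|\Delta_D|^2\le e^{-cn}N^2(1+Nh)^{2r-2}. \tag{A.7}$$
The left side is at most the sum of
$$\big|\mathbb E[g_D(t_1,\dots,t_r)\,g_D(t_{r+1},\dots,t_{2r})]\big|$$
over tuples whose members are distinct within each half. Factors $C^K=e^{o(n)}$ will be absorbed into $e^{-cn}$.

*Step 1: ordinary tuples.* Let $I_l$ be the set of subjects placed in group $A$ by $t_l$ and by no other member of the tuple. Call the tuple *ordinary* if $|I_l|\ge np(1-p)^{2r-1}/2$ for every $l$. By (B) and Hoeffding's inequality, at most $e^{-cn}N^{2r}$ tuples are not ordinary.

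For an ordinary tuple, condition on the covariates outside $\bigcup_lI_l$. The vectors $\mathbf U(t_l)$ become independent, each with density at most $L^K$. The conditional means of $1_j(\mathbf U(t_l))$ and $\ell_j(\mathbf U(t_l))$ are at most $L^Kh$ in modulus. By Fourier inversion they differ by at most
$$h(2\pi)^{-K}\int_{\xi\in\widehat{\mathbb G},\,|\xi|>c_0}\ \prod_{i\in I_l}|\phi_i(\xi)|\,d\xi\le hL^Ke^{-cn}.$$
Here two factors are integrated using Cauchy–Schwarz and Plancherel's identity, and the others are bounded by Condition 3.

Each ordinary tuple thus contributes at most $n_0^2C^Kh^{2r}e^{-cn}$. Their total is at most $e^{-cn}N^2(Nh)^{2r-2}$.

*Step 2: the other tuples.* We have
$$|g_D(t_1,\dots,t_r)|\le1\{\mathbf U(t_1),\dots,\mathbf U(t_r)\text{ share a cell}\}+2^Kh^{r-1}.$$
Multiply the bounds for the two halves. This gives four terms, each with expectation at most $C^Kh^{2r-2-\nu}\,\mathbb P(\Omega)$ for some $\nu\in\{0,r-1,2r-2\}$. Here $\Omega$ concerns $\nu$ of the differences $t_l-t_1$ (first half) and $t_l-t_{r+1}$ (second half). It requires each corresponding difference of totals to lie in $\{\mathbf y\in\mathbb G:|y_k|<\delta_k\text{ for all }k\}$, a set of measure at most $2^Kh$.

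Let $d$ be the rank of these $\nu$ integer vectors. Choose $d$ of them and $d$ subjects that give a nonsingular integer matrix, and condition on the other subjects' covariates. The matrix is injective on discrete coordinates and has Jacobian at least one on continuous coordinates. Hence $\mathbb P(\Omega)\le C^Kh^d$.

The nonordinary tuples with $d=\nu$ therefore contribute at most $e^{-cn}N^{2r}C^Kh^{2r-2}$, as required.

Now let $d<\nu$, and choose a basis among the differences. By Cramer's rule, the others are combinations of the basis with coefficients from a finite set depending only on $r$. Fix the basis and the coefficients, for which there are boundedly many choices. Then $\nu-d$ members of the tuple are determined by the remaining $2r-\nu+d$, which we call free.

One such relation reads $t_*=\sum_lc_lt_l$, summed over the free members. The $c_l$ add to one over the half containing $t_*$ and to zero over the other half. If they all belonged to $\{0,1\}$, then $t_*$ would equal another member of its own half, which is excluded. So some $c_l\notin\{0,1\}$.

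Since $t_*$ has entries in $\{0,1\}$, no subject can be placed in $A$ by this $t_l$ and by no other free member. By (B), only a fraction $e^{-cn}$ of the choices of free members have that property. These tuples contribute at most
$$e^{-cn}C^KN^{2r-\nu+d}h^{2r-2-\nu+d}=e^{-cn}C^KN^2(Nh)^{2r-2-\nu+d}.$$
The last exponent lies between $0$ and $2r-2$. This proves (A.7).

*Step 3: all directions at once.* For $I\subset\{1,\dots,n\}$, let $\chi_I(t)=\prod_{i\in I}(2t_i-1)$. With $c$ from (A.7), put $\theta=c/(4r)$ and
$$Y=\sum_{D\subset[-n^2,n^2]^K}\ \sum_{I_1,\dots,I_r}\theta^{|I_1|+\dots+|I_r|}\,|\Delta_D(\chi_{I_1},\dots,\chi_{I_r})|^2.$$
There are $e^{o(n)}$ boxes, and the weights add to $(1+\theta)^{rn}\le e^{cn/4}$. By (A.7) and Markov's inequality, with probability at least $1-e^{-cn/4}$,
$$Y\le e^{-cn/4}N^2(1+Nh)^{2r-2}.$$

Up to a constant of modulus one, $e^{\mathrm iv\cdot x(t)}$ equals
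$$\prod_i\Big\{\cos\frac{v_i}{2s}+\mathrm i(2t_i-1)\sin\frac{v_i}{2s}\Big\}.$$
For $|v|^2\le n/\log n$, its coefficients $c_I$ in this expansion in the $\chi_I$ satisfy
$$\sum_I\theta^{-|I|}|c_I|^2\le\exp\{|v|^2/(4s^2\theta)\}=e^{o(n)}.$$
Multilinearity and Cauchy–Schwarz give $|\Delta_D(f_1,\dots,f_r)|^2\le e^{o(n)}Y$ for all boxes and all $v_1,\dots,v_r$ simultaneously. ∎

### A.5. Proof of Theorem 2

By the Borel–Cantelli lemma, almost surely the conclusion of Lemma 3 holds for each $r$ and all large $n$. Fix such a realization that satisfies Condition 2. By integration over $\lambda$, the conclusion extends to admissible functions, for all outcomes in $\mathcal Y_n$.

*Step 1: moments within a box.* Call a box *central* if its image under the affine map $\mathbf U\mapsto\mathbf W$ lies in $|\mathbf w|\le\rho$. Central boxes lie in $[-n^2,n^2]^K$. The images have diameter at most $C\sqrt{K/n}$, so they cover $|\mathbf w|\le\rho-1$, and $\varphi$ varies by a factor $1+O(\varepsilon)$ on each.

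Let $P_D$ be the standard normal probability of the image of $D$, and let $\eta_D$ be the supremum of $\eta$ on that image. Put $M_D=NP_D/n_0$. Then $M_D=Nh\,e^{o(n)}$ uniformly over central boxes, and $M_D=\{1+O(\varepsilon)\}M(\mathbf w)$ on the image. Summing over central boxes, Lemma 2(b) and (3.1) give
$$\sum_DP_D\eta_D^2\le C\varepsilon^2,\qquad\sum_DP_D\frac{1-e^{-M_D}}{M_D}=\{1+O(\varepsilon)\}\gamma_n+O(1/n). \tag{A.8}$$

Fix a central box. Write $M=M_D$ and $\eta=\eta_D$, and let "ave" denote the average over its cells. For admissible $g$, put
$$\Sigma_j(g)=\sum_tg(t)1_j(\mathbf U(t)),\qquad\mu_j(g)=\sum_tg(t)\ell_j(\mathbf U(t)).$$
By a change of variables, $\mu_j(g)$ is $N\det(ns^2\mathbf S)^{-1/2}$ times the integral over $\mathcal C_j$ of $q_g$, evaluated at the standardized point. So (A.5) gives
$$\mu_j(g)=M\{\langle g\rangle+O(\eta)\}. \tag{A.9}$$

Expand a product of sums $\Sigma_j(f_l)$ according to which assignments coincide, and apply Lemma 3 to each term. Then drop the requirement of distinctness from the resulting sums of products of $\ell_j$. For a term with $r_1$ factors this costs at most $CN^{r_1-1}h^{r_1}$, and $N\ge e^{cn}$. When each $f_l$ is $1$ or $f$, we get
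$$\operatorname{ave}\prod_{l=1}^r\Sigma_j(f_l)=\operatorname{ave}\sum_{\mathcal P}\prod_{I\in\mathcal P}\mu_j\Big(\prod_{l\in I}f_l\Big)+O\big(e^{-cn}M(1+M)^{r-1}\big), \tag{A.10}$$
where $\mathcal P$ runs over the set partitions of $\{1,\dots,r\}$.

Write $m_j=\Sigma_j(1)$ and $\Sigma_j=\Sigma_j(f)$. The sum over $\mathcal P$ is the usual formula for moments in terms of cumulants. In it, $\mu_j(f^{r_2})$ plays the part of the joint cumulant of order $(r_1,r_2)$ of $(m_j,\Sigma_j)$.

*Step 2: a crude bound.* Put $X_j=\Sigma_j^2/m_j$, with $X_j=0$ for an empty cell. Then
$$E(E[f\mid\mathbf R])^2=\frac1N\sum_{\text{all }j}X_j,\qquad J=\sum_{\text{all }j}1\{m_j>0\}. \tag{A.11}$$
Since $f$ is bounded, $X_j\le Cm_j$. Considering $m_j\ge M/2$ and $m_j<M/2$ separately, we also have
$$X_j\le2\Sigma_j^2/M+C(m_j-M)^2/M. \tag{A.12}$$

If $M\le1$, (A.9) and (A.10) give $\operatorname{ave}m_j\le CM(1+\eta)$. If $M\ge1$, they bound both $\operatorname{ave}\Sigma_j^2$ and $\operatorname{ave}(m_j-M)^2$ by $C(M+M^2\eta^2)$. Here we used $\langle f\rangle=0$ and $\eta^2\ge1/n$. In either case,
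$$\operatorname{ave}X_j+\operatorname{ave}1\{m_j>0\}\le C\{\min(1,M)+M\eta^2\}. \tag{A.13}$$

*Step 3: the exact constant.* Let $\sigma^2=\operatorname{var}F(Z)$. I claim that for every $\omega>0$ there is $C_\omega$ such that, for large $n$, all central boxes and all outcomes in $\mathcal Y_n$,
$$\begin{aligned}&\big|\operatorname{ave}X_j-\sigma^2(1-e^{-M})\big|+\big|\operatorname{ave}1\{m_j>0\}-(1-e^{-M})\big|\\&\qquad\le\omega(1-e^{-M})+C_\omega M\eta^2.\end{aligned} \tag{A.14}$$

Otherwise there is a subsequence of sample sizes, with boxes and outcomes, along which (A.14) fails with constants tending to infinity. By (A.13), this forces $\max(1,M)\eta^2\to0$. In particular $M\le n$.

Pass to a further subsequence on which $M\to M_\infty\in[0,\infty]$. It suffices to show that the left side of (A.14) is $o(1-e^{-M})$ there. Regard $j$ as uniformly distributed over the box. Recall that $\langle f^r\rangle\to E\{F(Z)-EF(Z)\}^r$ for each $r$.

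*Case $M_\infty=0$.* By (A.9) and (A.10),
$$\operatorname{ave}m_j=M+o(M),\qquad\operatorname{ave}m_j(m_j-1)=o(M),\qquad\operatorname{ave}\Sigma_j^2=M\sigma^2+o(M).$$
Both $|X_j-\Sigma_j^2|$ and $|1\{m_j>0\}-m_j|$ are at most $Cm_j(m_j-1)$. The conclusion follows.

*Case $0<M_\infty<\infty$.* By (A.9) and (A.10), all moments of $(m_j,\Sigma_j)$ converge to those of
$$\Big(m_\infty,\ \sum_{l=1}^{m_\infty}\{F(Z^{(l)})-EF(Z)\}\Big).$$
Here $m_\infty$ is Poisson with mean $M_\infty$, and the $Z^{(l)}$ are standard normal, all independent. This law has an everywhere finite moment generating function, so the pair converges in distribution.

The bound $X_j\le Cm_j$ gives uniform integrability. Given $m_\infty>0$, the squared sum divided by $m_\infty$ has mean $\sigma^2$. Hence $\operatorname{ave}X_j\to\sigma^2(1-e^{-M_\infty})$ and $\operatorname{ave}1\{m_j>0\}\to1-e^{-M_\infty}$.

*Case $M_\infty=\infty$.* Consider the pair $((m_j-M)/\sqrt M,\ \Sigma_j/\sqrt M)$. Since $M\le n$, the errors in (A.10) remain negligible after centering and scaling. The rules for centering and scaling cumulants are polynomial identities, so they apply to the formal cumulants $\mu_j$. By (A.9), uniformly in $j$:

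- the new first cumulants are $O(\sqrt M\eta)\to0$;
- the second cumulants converge to $\operatorname{diag}(1,\sigma^2)$;
- those of order $r\ge3$ are $O(M^{1-r/2})$.

Thus all moments of the pair converge to those of a centered normal vector with covariance $\operatorname{diag}(1,\sigma^2)$. It follows that $m_j/M\to1$ in probability and that $X_j$ converges in distribution to $\sigma^2Z^2$. By (A.12) and the bounded fourth moments, $X_j$ is uniformly integrable. Hence $\operatorname{ave}X_j\to\sigma^2$ and $\operatorname{ave}1\{m_j>0\}\to1$. This proves (A.14).

*Step 4: summation.* Multiply (A.14) by $n_0/N=P_D/M_D$ and sum over the central boxes. By (A.1), the other boxes contain at most $N/n$ assignments. They contribute $O(N/n)$ to each sum in (A.11). With (A.8), we obtain
$$\big|E(E[f\mid\mathbf R])^2-\sigma^2\gamma_n\big|+|J/N-\gamma_n|\le2\omega\gamma_n+C\varepsilon^2.$$
By (A.6), replacing $E(E[f\mid\mathbf R])^2$ with $\mathcal E_n(F)$ changes it by at most $C\varepsilon\sqrt{\gamma_n}+C\varepsilon^2$. This is at most $\omega\gamma_n+C\varepsilon^2$ after enlarging $C$. Since $\omega$ is arbitrary, the theorem follows. ∎

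### A.6. Proofs of the corollaries

*Corollary 2.1.* By Theorem 2, each of (a) and (b) is equivalent to $\gamma_n\to0$. By (2.1), (b) is equivalent to (c).

The function $(1-e^{-M})/M$ decreases from 1 to 0. So $\gamma_n\to0$ exactly when $M(\mathbf w)\to\infty$ in probability for standard normal $\mathbf w$. Now
$$\log M(\mathbf w)=H_n-\tfrac12(|\mathbf w|^2-K).$$
If $H_n/\sqrt K\to\infty$, Chebyshev's inequality gives this divergence. If $H_n\le b\sqrt K$ along a subsequence, then $M(\mathbf w)\le1$ with probability at least $\inf_KP(\chi_K^2\ge K+2b\sqrt K)>0$. This proves the equivalence with (d). The last assertion follows from the same display and the central limit theorem for $\chi^2_K$. ∎

*Corollary 2.2.* It suffices to consider sequences of outcomes along which the bounded quantity $c_\alpha\sqrt{V^+/V}$ has a limit $y$. By Lemma 1, the coverage indicator differs from $1\{|Z_n|\le y\}$ with probability tending to zero.

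Given $\omega>0$, choose a test function $F$ with $E\{F(Z)-1\{|Z|\le y\}\}^2<\omega^2$. By Lemma 1 again, $F(Z_n)$ is within $\omega+o(1)$ of the coverage indicator in $L^2$. Conditional expectation is a contraction, so the mean squared conditional coverage error is within $C\omega+o(1)$ of $\mathcal E_n(F)$. Likewise $\pi_n(1-\pi_n)$ is within $C\omega+o(1)$ of $\operatorname{var}F(Z)$. Apply Theorem 2 or Theorem 1, and let $\omega\to0$. ∎

## References

Bauke, H., Franz, S. and Mertens, S. (2004). Number partitioning as a random energy model. *J. Stat. Mech.* P04003.

Borgs, C., Chayes, J., Mertens, S. and Nair, C. (2009). Proof of the local REM conjecture for number partitioning I: Constant energy scales. *Random Structures Algorithms* **34** 217–240.

Borgs, C., Chayes, J. and Pittel, B. (2001). Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures Algorithms* **19** 247–288.

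Bovier, A. and Kurkova, I. (2006). Local energy statistics in disordered systems: A proof of the local REM conjecture. *Comm. Math. Phys.* **263** 513–533.

Cox, D. R. and Reid, N. (2000). *The Theory of the Design of Experiments*. Chapman & Hall/CRC.

Daniels, H. E. (1954). Saddlepoint approximations in statistics. *Ann. Math. Statist.* **25** 631–650.

Erdős, P. and Rényi, A. (1959). On the central limit theorem for samples from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* **4** 49–61.

Freedman, D. A. (2008). On regression adjustments to experimental data. *Adv. in Appl. Math.* **40** 180–193.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* **5** 361–374.

Holst, L. (1981). Some conditional limit theorems in exponential families. *Ann. Probab.* **9** 818–830.

Impagliazzo, R. and Naor, M. (1996). Efficient cryptographic schemes provably as secure as subset sum. *J. Cryptology* **9** 199–216.

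Johansson, P. and Nordin, M. (2022). Inference in experiments conditional on observed imbalances in covariates. *Amer. Statist.* **76**. arXiv:2012.10686.

Katsevich, Alexander (2025). Saddle point approximation and central limit theorem for densities in high dimensions. Preprint.

Katsevich, Anya (2023). Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. Preprint.

Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* **108** 815–828.

Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. *J. Amer. Statist. Assoc.* **112** 1759–1769.

Li, X. and Ding, P. (2020). Rerandomization and regression adjustment. *J. R. Stat. Soc. Ser. B* **82** 241–268.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. *Ann. Appl. Stat.* **7** 295–318.

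Lu, X., Yang, F. and Wang, Y. (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.

Miratrix, L. W., Sekhon, J. S. and Yu, B. (2013). Adjusting treatment effect estimates by post-stratification in randomized experiments. *J. R. Stat. Soc. Ser. B* **75** 369–396.

*Randomization tests that condition on high-dimensional covariate balance* (2026). arXiv:2612.34077.

Senn, S. J. (1989). Covariate imbalance and random allocation in clinical trials. *Stat. Med.* **8** 467–475.

Song, D. (2025). Neumann-series corrections for regression adjustment in randomized experiments. arXiv:2511.08539.

Steck, G. P. (1957). Limit theorems for conditional distributions. *Univ. California Publ. Statist.* **2** 237–284.

Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* **36** 546–551.

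Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge Univ. Press.

Wang, Y. and Li, X. (2022). Rerandomization with diminishing covariate imbalance and diverging number of covariates. *Ann. Statist.* **50** 3439–3465.
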